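# Waiting or paying? A short proof of the welfare ranking of experimentation networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wuggenig (2015) ranks the complete network, the ring and the star by welfare in an exponential bandit game. The ranking assumes free links, a single round of experimentation and a particular selection of equilibria. We give a short, self-contained proof under the same assumptions. One payoff identity turns all three networks into the same static problem, and the ranking becomes a comparison of signs. One of its five parts is incorrect as printed, and we replace it by an explicit threshold. A separate argument shows when the play being compared is a Nash equilibrium of the infinite-horizon game. It also shows that, in symmetric cut-off equilibria, effort in the ring is at every date at least as high as in the complete network.

**Key Words:** Bandits, Networks, Free-riding, Welfare

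**JEL codes:** C73, D83, D85

> "Words are like leaves; and where they most abound, much fruit of sense beneath is rarely found." Alexander Pope

## 1 Introduction

A researcher who wants to know whether a method works can pay for a trial or wait to hear from colleagues. When news travels slowly, waiting is less attractive and more trials are run. A group may therefore gain from having fewer channels of communication.

Wuggenig (2015) [MW hereafter] establishes this in a discrete-time bandit game on a network. Her main result, Proposition 7, ranks the complete network, the ring and the star when links are free and experimentation lasts one round. Agents in symmetric positions act alike, and the hub of the star works only at high priors. Over an interval of priors the star is strictly best. MW derives the equilibrium of each network separately, which involves position-dependent posteriors and a polynomial equation for the ring, and then compares welfare pair by pair.

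Our proof replaces these steps by one identity. Up to a common constant and a common positive factor, agent $i$'s payoff is

$$-q_i\,(G_i-\gamma).$$

Here $q_i$ is the probability that her own experiment fails in the good state, $G_i$ measures how long she must wait for others, and $\gamma$ is the price of information. An agent who uses both arms has $G_i=\gamma$, so her term vanishes in every network. The hub of the star does better than this by staying idle. The proof needs no posteriors, no derivatives and no distinction between odd and even rings. It is contained in Appendices A and B.

We depart from MW in two respects. First, the inequality printed in part (iv) of her proposition lacks a factor. We prove the correct version and give a counterexample to the printed one. Second, we rank exactly the outcomes she ranks, but we do not claim that they are Markov perfect, since her Markov strategy can admit a profitable deviation (Section 7). The ranking holds for all pure Nash equilibria of the selected one-round form, Markov perfect or not, and under her condition on the prior such Nash equilibria exist.

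The model descends from Bolton and Harris (1999), Keller, Rady and Cripps (2005) and Heidhues, Rady and Strack (2015). Several ingredients of our argument are known. That indifference fixes a contributor's payoff is familiar from the volunteer's dilemma (Diekmann, 1985). MW uses indifference in parts (ii) and (iii) of her proof. Manso and Pourbabaee (2026, Corollary 1) use it to show that surplus under interior symmetric mixing does not depend on connectivity in a two-period bandit. The premium earned by idle agents appears in Bramoullé and Kranton (2007).

The work closest to our treatment of later periods is Board and Meyer-ter-Vehn (2024). In a continuous-time model they summarize other agents by a social learning curve and show that best replies are cut-offs. Lemma 3 is a discrete-time counterpart. Our contribution is the reduction of MW's whole ranking to one identity, together with the correction. No outside result is used in the proofs.

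Section 2 sets out the model and the identity. Sections 3 to 5 apply it to the three networks. Section 6 states the main result and treats later periods, and Section 7 discusses the equilibrium concept. Proofs are in the appendices.

## 2 Model

### 2.1 A two-armed bandit model

There are $n\ge4$ agents. (For $n=3$ the ring is the complete network. The comparison of the star with the complete network then holds with the same proof.) The state is good with prior probability $p\in(0,1)$.

In each period $t=1,2,\dots$ an agent puts effort $\phi\in[0,1]$ into a risky arm and the rest into a safe arm that pays zero. Her expected payoff is $\phi E_1$ in the good state and $\phi E_0$ in the bad state, where $E_0<0<E_1$. Period $t$ has weight $(1-\delta)\delta^{t-1}$, with $\delta\in(0,1)$.

In the good state, effort $\phi$ yields a breakthrough with probability $\pi\phi$, independently across agents and periods, where $\pi\in(0,1)$. In the bad state there are no breakthroughs. Write $\rho=1-\pi$, $E_p=pE_1+(1-p)E_0$ and $z^+=\max\{z,0\}$.

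### 2.2 Networks and timing

The network is complete ($c$), a ring ($r$) or a star ($s$), with graph distance $d$. Agent $j$'s action and outcome in period $t$ are passed on automatically and reach $i\neq j$ at the end of period $t+d(i,j)-1$. By the triangle inequality, nothing done in response to a breakthrough reaches an agent before the news of that breakthrough.

### 2.3 Strategies and equilibrium concept

We consider pure Nash equilibria. On the equilibrium path, an agent who knows of a breakthrough uses the risky arm forever. The outcome is therefore described by *plans*: $\phi_i(t)$ is $i$'s effort in period $t$ if she knows of no breakthrough. Play *lasts one round* if $\phi_i(t)=0$ for all $i$ and all $t\ge2$. As in MW, agents in symmetric positions use the same plan.

### 2.4 The first-round game

Let $q_i=1-\pi\phi_i(1)\in[\rho,1]$, so that $q_i=\rho$ is full effort and $q_i=1$ is none. Define

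$$\gamma=-\frac{(1-\delta)E_p}{\delta\pi E_1p},\qquad G_i=(1-\delta)\sum_{t\ge1}\delta^{t-1}\prod_{j:\,1\le d(i,j)\le t}q_j .$$

The price $\gamma$ is strictly decreasing in $p$. It equals $z\in[0,1]$ at the prior

$$P(z)=\frac{(1-\delta)|E_0|}{(1-\delta)(|E_0|+E_1)+\delta\pi E_1z}.$$

**Lemma 1.** *If play lasts one round, agent $i$'s payoff is*

$$U_i=\delta pE_1\,(1-\gamma-L_i),\qquad L_i=q_i(G_i-\gamma). \tag{1}$$

*If this play is the outcome of a Nash equilibrium, then $q_i$ minimizes $L_i$ on $[\rho,1]$. That is, $q_i=\rho$ if $G_i>\gamma$, and $q_i=1$ if $G_i<\gamma$.*

We call $L_i$ the agent's *loss*, and the static game with these losses the *first-round game*. The next lemma solves it for any symmetric group.

**Lemma 2.** *Let $f$ be continuous and strictly increasing on $[\rho,1]$, with $f(1)=1$. Suppose each member of a group has $G_i=f(q)$ when all members choose $q$. Then exactly one $q$ is a best reply to itself. If $\gamma\ge1$, it is $q=1$. If $\gamma<1$, then*

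$$f(q)=\max\{\gamma,f(\rho)\},\qquad L_i=\rho\,(f(\rho)-\gamma)^+ .$$

We use three such functions:

$$f_c(q)=q^{n-1},\qquad f_r(q)=(1-\delta)\sum_{t\ge1}\delta^{t-1}q^{\min\{2t,\,n-1\}},\qquad f_s(q)=1-\delta+\delta q^{n-2}.$$

Both $f_r$ and $f_s$ are averages of powers of $q$ with exponents at most $n-1$, some of them smaller. Hence

$$f_r(q)>f_c(q)\quad\text{and}\quad f_s(q)>f_c(q)\qquad\text{for }q\in[\rho,1). \tag{2}$$

For $g\in\{c,r,s\}$ put $\gamma_g=f_g(\rho)$ and $\bar p^g=P(\gamma_g)$. Let $L^g$ be the sum of all losses in network $g$. Propositions 1 to 3 concern the first-round game.

## 3 The Single Agent and the Complete Network

An isolated agent has $G_i=1$, so her cut-off is $p^a=P(1)$. In the complete network a common choice $q$ gives $G_i=f_c(q)$.

**Proposition 1.** *The complete network has one symmetric equilibrium $q_c$, with effort $\phi^c$. For $p\le p^a$ nobody experiments. For $p>p^a$,*

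$$q_c^{\,n-1}=\max\{\gamma,\gamma_c\},\qquad L^c=n\rho\,(\gamma_c-\gamma)^+ .$$

## 4 The Ring Network

In a ring of either parity, $\min\{2t,n-1\}$ other agents lie within distance $t$. A common choice $q$ therefore gives $G_i=f_r(q)$.

**Proposition 2.** *The ring has one symmetric equilibrium $q_r$, with effort $\phi^r$. For $p\le p^a$ nobody experiments. For $p>p^a$,*

$$f_r(q_r)=\max\{\gamma,\gamma_r\},\qquad L^r=n\rho\,(\gamma_r-\gamma)^+ .$$

*Moreover, $\phi^r>\phi^c$ for $p\in(p^a,\bar p^c)$, and $\phi^r=\phi^c$ otherwise.*

## 5 The Star Network

If the hub chooses $q_h$ and the peripheral agents choose $q$, the hub has $G_i=q^{n-1}$ and each peripheral agent has $G_i=q_hf_s(q)$. The star can have several equilibria. We follow the selection in MW's Proposition 4: the hub is idle for $p<\bar p^c$ and exerts full effort for $p\ge\bar p^c$.

**Proposition 3.** *There is exactly one equilibrium in which the hub behaves in this way and the peripheral agents make a common choice $q_s$.*

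*(a) For $p\le p^a$ nobody experiments.*

*(b) For $p^a<p<\bar p^c$ we have $f_s(q_s)=\max\{\gamma,\gamma_s\}$, $\;q_s^{\,n-1}<\gamma$, and*

$$L^s=(q_s^{\,n-1}-\gamma)+(n-1)\rho\,(\gamma_s-\gamma)^+ .$$

*(c) For $p\ge\bar p^c$ everyone exerts full effort, and $L^s>L^c$.*

MW's indifference expressions $I_1^g$ equal $\delta\pi E_1p\,(f_g(q)-\gamma)$, with the hub idle in the case of the star. The first-period efforts and cut-offs above are thus the same as hers.

## 6 Welfare Analysis

Links are free, so welfare is $W^g=\sum_iU_i$. Write $g\succ g'$ if $W^g>W^{g'}$, and $g\sim g'$ if the two are equal. Define

$$\gamma^*=\frac{\gamma_c+(n-1)\rho\,\gamma_s}{1+(n-1)\rho},\qquad p^*=P(\gamma^*).$$

Since $\gamma_c<\gamma^*<\gamma_s$, we have $\bar p^s<p^*<\bar p^c$.

**Proposition 4 (MW's Proposition 7, with part (iv) corrected).** *Let $n\ge4$ and let links be free. Suppose that play lasts one round in each network, with the efforts of Propositions 1 to 3.*

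*(i) If $p\le p^a$, then $c\sim r\sim s$.*

*(ii) If $p^a<p\le\bar p^s$, then $s\succ c$ and $s\succ r$.*

*(iii) If $p\le\bar p^r$, then $c\sim r$. If $p>\bar p^r$, then $c\succ r$.*

*(iv) If $\bar p^s<p\le\bar p^c$, then $s\succ c$, $s\sim c$ or $c\succ s$ according as $p<p^*$, $p=p^*$ or $p>p^*$.*

*(v) If $p\ge\bar p^c$, then $c\succ r$ and $c\succ s$.*

The supposition describes the play that MW compares. By Lemma 1, it holds in all Nash equilibria that last one round and obey her selection. Within this setting the star is the unique best of the three networks exactly when $p^a<p<p^*$.

### 6.1 The correction and a numerical example

MW takes $E_1=-E_0=1$. For $\bar p^s<p<\bar p^c$, Appendix B shows that in her notation

$$\begin{aligned}W^c-W^s={}&(n\phi^c-n+1)(1-\delta)(2p-1)\\&+\delta p\left[\rho^{n-1}\big(1+\delta(n-1)\big)+(1-\delta)(n-1)\rho-n(1-\pi\phi^c)^n\right].\end{aligned} \tag{3}$$

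Her printed criterion for $c\succ s$ is that this expression be positive with the factor $n\phi^c-n+1$ omitted. That factor is at most one, and $p<1/2$ on this interval. The printed criterion is therefore sufficient.

It is not necessary. Take $n=5$, $\delta=\pi=1/2$ and $p=512/1105$. Then

$$\gamma_c=\tfrac{16}{256}<\gamma=\tfrac{81}{256}<\gamma_s=\tfrac{144}{256},\qquad \phi^c=\tfrac12 .$$

In each network every agent sees at least one experiment of intensity at least $1/2$. After a failed first round all posteriors are thus at most $384/977<p^a=2/5$, and experimentation ends. Here $W^c-W^s=\frac{61}{256}\delta p>0$, while the printed expression equals $-\frac{161}{1024}\delta p$.

### 6.2 Later periods

The two results below are not needed to prove Proposition 4. The first shows that the play it ranks is equilibrium play. Its hypothesis is MW's condition that second-period posteriors do not exceed the beliefs at which experimentation stops.

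**Proposition 5.** *Take the efforts of Proposition 1, 2 or 3, with no experimentation afterwards. Suppose that no agent who has exerted full effort and seen only failures would gain from one more experiment in period 2. Then these plans form a Nash equilibrium of the infinite-horizon game.*

The hypothesis is empty when all efforts are below one. For all parameter values, the star is therefore strictly best in equilibrium on the nonempty interval $p^a<p<\min\{\bar p^r,\bar p^s\}$.

The second result is MW's comparison of efforts (her Proposition 3), which does not assume one round. A *cut-off plan* has full effort before some date, any effort at that date, and none afterwards. Let $p^c(t)$ be the posterior after $n(t-1)$ failed experiments of full intensity.

**Proposition 6.** *In the complete network and in the ring, exactly one common cut-off plan is a Nash equilibrium outcome. Denote these plans by $\phi^c(t)$ and $\phi^r(t)$. There are thresholds $\tilde p_t$, given in Appendix C, with $\tilde p_1=p^a$ and $\tilde p_t<p^a$ for $t\ge2$, such that*

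$$\phi^r(t)>\phi^c(t)\ \text{ if }\ \tilde p_t<p^c(t)<\bar p^c,\qquad \phi^r(t)=\phi^c(t)\ \text{ otherwise.}$$

## 7 Discussion

The ranking has a simple explanation. Agents who use both arms adjust their effort until waiting costs exactly $\gamma$, so delay does them no harm. The idle hub receives their additional output at once and for free. Delay becomes costly only when effort reaches its upper bound.

MW describes her strategies as Markov perfect, but her verification holds the later efforts of others fixed. If those efforts respond to the posterior, shirking can pay. Take the complete network with $n=5$, $\pi=1/2$, $\delta=0.99$, $E_1=-E_0=1$ and $p=1/3$. Her rule prescribes one round of full effort, worth

$$-\tfrac{0.01}{3}+0.33\cdot\tfrac{31}{32}<0.3164 .$$

If one agent shirks and the other four fail, the posterior is $1/33$. The rule then makes those four experiment again, with joint failure probability $\gamma=62/99$. By never experimenting, the shirker obtains at least

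$$0.33\left(\tfrac{15}{16}+0.99\cdot\tfrac1{16}\cdot\tfrac{37}{99}\right)>0.3170 .$$

This is why Propositions 5 and 6 are stated for Nash equilibrium. Proposition 4 is unaffected, because it depends only on the efforts exerted.

Like MW's ranking, Proposition 4 makes no claim about other equilibrium selections or about several rounds of experimentation.

## A Appendix

**Proof of Lemma 1.** Period 1 contributes $(1-\delta)\phi_i(1)E_p=-\delta pE_1\gamma(1-q_i)$. In period $t+1$, agent $i$ uses the risky arm exactly when she, or someone within distance $t$, succeeded in period 1. The later periods thus contribute

$$(1-\delta)\sum_{t\ge1}\delta^{t}\,pE_1\Big(1-q_i\prod_{j:\,1\le d(i,j)\le t}q_j\Big)=\delta pE_1(1-q_iG_i).$$

Adding the two gives (1).

The agent can obtain (1) with any other $q_i$, however the others react. She chooses that $q_i$ and afterwards responds only to first-period breakthroughs, whose transmission is automatic. So in equilibrium $q_i$ minimizes $L_i$, and $G_i$ does not involve $q_i$. ∎

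**Proof of Lemma 2.** If $\gamma\ge1$, then $q=1$ is a best reply to itself, while any $q<1$ has $f(q)<\gamma$ and is not.

Let $\gamma<1$. Then $f(q)<\gamma$ is impossible, since it forces $q=1$ and hence $f(q)=1$. So $q$ is a best reply to itself exactly when either $f(q)=\gamma$, or $f(q)>\gamma$ and $q=\rho$. The first case has a solution, which is unique, exactly when $f(\rho)\le\gamma$, and its loss is zero. The second occurs exactly when $f(\rho)>\gamma$, and its loss is $\rho(f(\rho)-\gamma)$. ∎

**Proof of Propositions 1 to 3.** Apply Lemma 2 to $f_c$, to $f_r$ and, for the periphery of a star with an idle hub, to $f_s$. This gives the stated efforts and losses of these groups. It remains to compare efforts and to check the hub.

If $\gamma\ge1$, nobody in these groups experiments. The hub has $G_i=1\le\gamma$, so idleness is optimal.

If $\gamma_c<\gamma<1$, then $\rho<q_c<1$ and $f_c(q_c)=\gamma$. For $g=r,s$, inequality (2) and monotonicity give

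$$f_g(q_c)>\max\{\gamma,f_g(\rho)\}=f_g(q_g),$$

so $q_g<q_c$. Hence $\phi^r>\phi^c$. The hub has $G_i=q_s^{\,n-1}<q_c^{\,n-1}=\gamma$, so idleness is optimal and its loss is $q_s^{\,n-1}-\gamma$.

If $\gamma\le\gamma_c$, then $q_c=q_r=\rho$. In the star, whatever the others do, the hub has $G_i\ge\gamma_c$ and each peripheral agent has $G_i\ge\rho\gamma_s>\gamma_c$. Full effort is thus optimal for the hub and uniquely optimal for the periphery. Therefore $L^s-L^c=(n-1)\rho(\rho\gamma_s-\gamma_c)>0$. ∎

## B Welfare Analysis

**Proof of Proposition 4.** By (1), $W^g=\delta pE_1[\,n(1-\gamma)-L^g\,]$, so a smaller total loss means higher welfare.

(i) Nobody experiments, and welfare is zero in every network.

(ii) Here $\gamma_c<\gamma_s\le\gamma<1$, so $L^s=q_s^{\,n-1}-\gamma<0=L^c\le L^r$.

(iii) By (i) we may assume $\gamma<1$. Then

$$L^r-L^c=n\rho\left[(\gamma_r-\gamma)^+-(\gamma_c-\gamma)^+\right].$$

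As $\gamma_r>\gamma_c$, this is zero for $\gamma\ge\gamma_r$ and positive for $\gamma<\gamma_r$.

(iv) For $\gamma_c<\gamma<\gamma_s$ we have $q_s=\rho$ and $L^c=0$. Hence

$$L^s-L^c=\gamma_c-\gamma+(n-1)\rho(\gamma_s-\gamma)=\big(1+(n-1)\rho\big)(\gamma^*-\gamma). \tag{B.1}$$

The endpoint $\gamma=\gamma_c$ is covered by (v).

(v) Use (iii) and Proposition 3(c). ∎

To verify (3), substitute $(1-\delta)(2p-1)=-\delta p\pi\gamma$ and $(1-\pi\phi^c)^n=(1-\pi\phi^c)\gamma$ into its right-hand side. The terms in $\phi^c$ cancel, and what remains is $\delta p$ times (B.1).

## C Later Periods

Fix the plans of the agents other than $i$. Let

$$B_t=\prod_{j\ne i}\ \prod_{1\le u\le t+1-d(i,j)}\big(1-\pi\phi_j(u)\big),\qquad B_0=1 .$$

This is the probability, in the good state, that none of their experiments has brought $i$ good news by the end of period $t$. Put

$$\ell=\ell(p)=\frac{(1-p)|E_0|}{pE_1}=1+\frac{\pi\delta}{1-\delta}\,\gamma,\qquad V_t=B_{t-1}+\pi\sum_{u\ge t}\delta^{u-t+1}B_u,\qquad m_t=\rho^{t-1}V_t .$$

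The sequence $V_t$ is positive and nonincreasing, so $m_t$ decreases strictly to zero.

**Lemma 3.** *A plan with $\phi_i(t)=1$ whenever $m_t>\ell$ and $\phi_i(t)=0$ whenever $m_t<\ell$ is a best reply among all strategies.*

**Proof.** Until good news arrives, $i$ observes a deterministic history, and afterwards full effort is optimal. So it suffices to compare plans. With $A_t=\prod_{u\le t}(1-\pi\phi_i(u))$,

$$\frac{U_i}{(1-\delta)pE_1}=\sum_{t\ge1}\delta^{t-1}\Big[1-A_{t-1}B_{t-1}+\phi_i(t)(A_{t-1}B_{t-1}-\ell)\Big].$$

Substitute $1-A_{t-1}B_{t-1}=1-B_{t-1}+\pi B_{t-1}\sum_{u<t}\phi_i(u)A_{u-1}$ and exchange the sums. Up to a term independent of $i$'s plan, the result is

$$\sum_{t\ge1}\delta^{t-1}\phi_i(t)\,(A_{t-1}V_t-\ell). \tag{C.1}$$

Each summand is affine in each effort. So (C.1) equals its own average over independent efforts in $\{0,1\}$ with means $\phi_i(t)$, and it suffices to bound it for such efforts. If the experiments take place at $t_1<t_2<\cdots$, then $t_k\ge k$ and

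$$\sum_k\delta^{t_k-1}\big(\rho^{k-1}V_{t_k}-\ell\big)\le\sum_{k\ge1}\delta^{k-1}(m_k-\ell)^+ .$$

The stated plans attain this bound. ∎

**Proof of Proposition 5.** Against one-round plans, $m_1-\ell=\frac{\pi\delta}{1-\delta}(G_i-\gamma)$. The first-period efforts therefore obey the rule of Lemma 3. If $\phi_i(1)<1$, then $m_2<m_1\le\ell$. If $\phi_i(1)=1$, one more experiment in period 2 changes (C.1) by $\delta(m_2-\ell)$, so $m_2\le\ell$ by hypothesis. In both cases stopping obeys the rule as well. ∎

**Proof of Proposition 6.** For $g=c,r$, let $M_t^g(q)$ be the value of $m_t$ when the others exert full effort before $t$, have failure probability $q$ at $t$, and then stop. This function is continuous and strictly increasing on $[\rho,1]$. Also $M_{t+1}^g(1)<M_t^g(\rho)$, since both sides refer to the same plans. The ranges of $M^g_1,M^g_2,\dots$ are thus disjoint intervals descending to zero.

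Consider a common cut-off plan with failure probabilities $q_t=1-\pi\phi(t)$. Let $T$ be its last date of positive effort, with $T=0$ if there is none. We claim that it is an equilibrium outcome exactly when

$$M_T^g(q_T)\ge\ell\ \text{ with equality if } q_T>\rho,\qquad\text{and}\qquad M_{T+1}^g(1)\le\ell. \tag{C.2}$$

The first condition is void for $T=0$.

Sufficiency follows from Lemma 3. For necessity, a deviation at $T$ or $T+1$ cannot alter the others' efforts up to $T$. As in Lemma 1, the deviator can therefore secure the payoff given by (C.1). Deviations at $T$ yield the first condition. If $q_T=\rho$ or $T=0$, deviations at $T+1$ yield the second. Otherwise the second follows from the first.

Because the ranges are disjoint and descend to zero, exactly one cut-off plan satisfies (C.2). Its failure probability $q_t^g$ is, for every $t$, the point of $[\rho,1]$ at which $M_t^g$ is closest to $\ell$.

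Distances are at least as long in the ring, and some are longer. Hence $M_t^r(q)>M_t^c(q)$, except that $M_1^r(1)=M_1^c(1)$. There are three cases.

- If $\ell\le M_t^c(\rho)$, then $q_t^r=q_t^c=\rho$.
- If $\ell\ge M_t^r(1)$, then $q_t^r=q_t^c=1$.
- If $M_t^c(\rho)<\ell<M_t^r(1)$, then $q_t^c>\rho$ and $q_t^r<1$. Either one of them is at an endpoint, or $M_t^c(q_t^c)=\ell=M_t^r(q_t^r)>M_t^c(q_t^r)$. In both events $q_t^r<q_t^c$.

Finally, direct substitution gives

$$\ell=\rho^{n(t-1)}\,\ell\big(p^c(t)\big),\qquad M_t^c(q)=\rho^{n(t-1)}\,\ell\big(P(q^{n-1})\big).$$

Define $\tilde p_t$ by $M_t^r(1)=\rho^{n(t-1)}\,\ell(\tilde p_t)$. This is the ring's stopping threshold expressed in terms of $p^c(t)$. Since $\ell(\cdot)$ is strictly decreasing, the third case is $\tilde p_t<p^c(t)<\bar p^c$. Comparing $M_t^r(1)$ with $M_t^c(1)$ gives $\tilde p_1=p^a$, and $\tilde p_t<p^a$ for $t\ge2$. ∎
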